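\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\Exp}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\one}{{\mathds 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\widehat{f}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A Nonnegative Junta Theorem for Constant-Size Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n$ copies of a two-party gadget whose discrepancy, under some product distribution, is below an absolute constant. We show that the probability of a rectangle, under suitable distributions on the inputs with given outputs, is exactly a nonnegative combination of conjunctions of those outputs, with weights decaying exponentially in the width. Earlier theorems of this kind needed gadgets on $\Omega(\log n)$ bits. As consequences, constant-size gadgets lift the randomized models SBP, PostBPP and, with slightly larger error, WAPP; we do not obtain this for BPP. We also get $2^{\Omega(N)}$ lower bounds for linear programs that beat the trivial approximation ratio for Max-3XOR or Max-3SAT on $N$ variables by a constant, and for the extension complexity of the independent set polytopes of explicit $N$-vertex graphs. The underlying inequality contains Chang's inequality and the weight $k$ bound, with larger constants.
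\end{abstract}

\section{The theorem}

Let $(X,\mu)$ and $(Y,\nu)$ be finite probability spaces. Norms and inner products of functions are those of $L^2$ of these spaces or their powers, and $\log$ is to base $2$. Call $W : X \times Y \to [0,3]$ a \emph{kernel} if each of its rows and columns has mean $1$. Its \emph{correlation} is the operator norm of $G = W-1$, where
\[
\ip{a}{Gb} = \Exp_{x \sim \mu,\, y \sim \nu} a(x) \,G(x,y) \,b(y) \, .
\]
Given two kernels $W_0, W_1$ and a string $z \in \{0,1\}^n$, let $\pi_z$ be the distribution on $X^n \times Y^n$ with density $\prod_i W_{z_i}(x_i,y_i)$. Its marginals are $\mu^n$ and $\nu^n$, whatever $z$ is.

A \emph{conjunction} $C:\{0,1\}^n \to \{0,1\}$ is the indicator function of a subcube, and its \emph{width} $|C|$ is the number of coordinates it fixes. A \emph{conical $k$-junta} is a nonnegative combination of conjunctions of width at most $k$.

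Chang's inequality~\cite{talagrand,chang} implies that a set of density $\alpha$ can noticeably bias only $O(\log(1/\alpha))$ coordinates. Impagliazzo, Moore and Russell~\cite{imr} proved it by entropy, and Chan, Lee, Raghavendra and Steurer~\cite{clrs} used the same kind of argument to replace dense distributions by juntas. The two-party version is the junta theorem of G\"o\"os, Lovett, Meka, Watson and Zuckerman~\cite{glmwz}, sharpened by Kothari, Meka and Raghavendra~\cite{kmr}. It says that if $z_i$ is the inner product of two strings $x_i,y_i$ of $\Omega(\log n)$ bits, then the probability of a dense rectangle given $z$ is close to a conical junta. The correlation there is $n^{-\Omega(1)}$. We show that a constant is enough.

\begin{theorem}
\label{thm:main}
Let $\lambda \ge 1$, and let $W_0, W_1$ be kernels with correlation at most $(50\lambda)^{-2}$. For every $n$ and all $f:X^n \to \R_{\ge 0}$ and $h:Y^n \to \R_{\ge 0}$, there are weights $w_C \ge 0$ such that
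\[
\Exp_{(x,y) \sim \pi_z} f(x)\,h(y) = \sum_C w_C \,C(z) \quad \text{for all } z \in \{0,1\}^n \, ,
\qquad \text{and} \qquad
\sum_C w_C \,\lambda^{|C|} \le \|f\| \,\|h\| \, .
\]
\end{theorem}

In particular, discarding the conjunctions of width more than $k$ changes the probability of a rectangle by at most $\lambda^{-k}$, simultaneously for all $z$.

The proofs in~\cite{glmwz,kmr} split a dense set into pieces that are well spread on every subset of the unfixed coordinates. We instead remove one coordinate at a time, as in the two-function proof of hypercontractivity~\cite{odonnell} and in Kaibel and Weltge's bound for unique disjointness~\cite{kw}. The work is in doing this while keeping every function nonnegative and losing nothing in $L^2$. The next lemma achieves that with maps that are not linear. We write $|\cdot|$ for Euclidean length.

\begin{lemma}
\label{lem:one}
Let $\lambda, W_0, W_1$ be as in Theorem~\ref{thm:main}. Given finitely many functions $F:X \to \R_{\ge 0}$ and $H:Y \to \R_{\ge 0}$, there are finite-dimensional vectors $A_e(F)$ and $B_e(H)$ with nonnegative entries, for $e \in \{*,0,1\}$, such that
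\begin{equation}
\label{eq:identity}
\ip{F}{W_z H} = A_*(F) \cdot B_*(H) + A_z(F) \cdot B_z(H)
\end{equation}
for every $F$, $H$ and $z \in \{0,1\}$, and
\begin{equation}
\label{eq:norms}
\begin{aligned}
|A_*(F)|^2 + \lambda |A_0(F)|^2 + \lambda |A_1(F)|^2 &\le \|F\|^2 \, , \\
|B_*(H)|^2 + \lambda |B_0(H)|^2 + \lambda |B_1(H)|^2 &\le \|H\|^2 \, .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We use the dual form of Grothendieck's inequality, with Krivine's bound $K_G < 2$~\cite{krivine}: given finitely many vectors $u_i, v_j$ in the unit ball of a real Hilbert space, there are $\pm 1$-valued random variables $S_i, T_j$ on a finite probability space with
\begin{equation}
\label{eq:grothendieck}
\ip{u_i}{v_j} = 2 \Exp S_i T_j \quad \text{for all } i,j \, .
\end{equation}
Our vectors will be lists of nonnegative functions on finite probability spaces. Multiplying each value by the square root of its probability turns these into Euclidean vectors.

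Assign zero vectors to the zero function. By scaling, we can assume that all the other functions have mean $1$. Write
\[
F = 1+a \, , \quad H = 1+b \, , \quad s = \|a\| \, , \quad t = \|b\| \, , \quad G_z = W_z - 1 \, .
\]
Then $\|F\|^2 = 1+s^2$, $\|H\|^2 = 1+t^2$, and $\ip{F}{W_z H} = 1 + \ip{a}{G_z b}$. Let $b_+$ and $b_-$ be the positive and negative parts of $b$. Since $b$ has mean zero, $\Exp b_- = \frac12 \Exp |b| \le t/2$, and likewise $\Exp a_- \le s/2$. Set $L = 35 \lambda$, so that $\|G_z\| \le 1/(2L^2)$.

Divide the pairs $(F,H)$ into three regions $R_j$. With each we associate numbers $p_j, q_j \in [0,1]$, where $p_j$ depends only on $F$ and $q_j$ only on $H$:
\[
\begin{array}{lll}
R_1 : \; s, t \le L \qquad & p_1 = \one[s \le L] \, s/L & q_1 = \one[t \le L] \, t/L \\[3pt]
R_2 : \; s > L & p_2 = \one[s > L] & q_2 = \min(1, 3 \Exp b_-) \\[3pt]
R_3 : \; s \le L < t \qquad & p_3 = \one[s \le L] \min(1, 3 \Exp a_-) \qquad & q_3 = \one[t > L] \, .
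\end{array}
\]
The product $p_j q_j$ vanishes outside $R_j$, so
\begin{equation}
\label{eq:split}
1 + \ip{a}{G_z b}
= \prod_{j=1}^3 (1-p_j q_j) + \sum_{j=1}^3 \one_{R_j} \big( p_j q_j + \ip{a}{G_z b} \big) \, .
\end{equation}
The product does not involve $z$, and will be $A_* \cdot B_*$. The sum will be $A_z \cdot B_z$.

\medskip\noindent\emph{The product.}
For $\rho > 0$, let $\xi$ equal $\rho$ with probability $1/(1+\rho)$, and $-1$ otherwise. It has mean $0$ and variance $\rho$. For $p,q \in [0,1]$, the variables $1+p\xi$ and $1-q\xi/\rho$ are nonnegative, and
\[
\Exp (1+p\xi)(1-q\xi/\rho) = 1-pq \, , \quad
\Exp (1+p\xi)^2 = 1+\rho p^2 \, , \quad
\Exp (1-q\xi/\rho)^2 = 1+q^2/\rho \, .
\]
Take independent $\xi_1,\xi_2,\xi_3$ with $\rho_1 = 1$, $\rho_2 = L$ and $\rho_3 = 1/L$, and let
\[
A_* = \prod_{j=1}^3 (1+p_j \xi_j) \, , \qquad B_* = \prod_{j=1}^3 (1-q_j \xi_j/\rho_j) \, .
\]
Their inner product is the product in~\eqref{eq:split}, and $|B_*|^2 = (1+q_1^2)(1+q_2^2/L)(1+Lq_3^2)$. If $t \le L$, this is at most $1 + q_1^2 + 2q_2^2/L \le 1 + t^2/L^2 + 9t^2/(2L)$. If $t > L$, it is at most $(1+1/L)(1+L) \le 1+2L \le 1+2t^2/L$. The same estimates apply to $|A_*|^2 = (1+p_1^2)(1+Lp_2^2)(1+p_3^2/L)$. Thus
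\begin{equation}
\label{eq:star}
|A_*|^2 \le 1 + 6s^2/L \, , \qquad |B_*|^2 \le 1 + 6t^2/L \, .
\end{equation}

\medskip\noindent\emph{The first term of the sum.}
Fix $z$. Apply~\eqref{eq:grothendieck} to the vectors $a/s$ and $2L^2 G_z b/t$, reading them as zero when $s$ or $t$ is zero. We get signs $S$, depending on $F$, and $T$, depending on $H$, with $\ip{a}{G_z b} = (st/L^2) \Exp ST$. Hence
\[
\one_{R_1} \big( p_1 q_1 + \ip{a}{G_z b} \big) = p_1 q_1 (1 + \Exp ST) = 2 p_1 q_1 \Pr[S=T] \, .
\]
This is the inner product of
\[
\sqrt{2}\, p_1 \big( \one[S=1],\, \one[S=-1] \big)
\quad \text{and} \quad
\sqrt{2}\, q_1 \big( \one[T=1],\, \one[T=-1] \big) \, ,
\]
whose squared lengths are at most $2s^2/L^2$ and $2t^2/L^2$.

\medskip\noindent\emph{The second term.}
Let $\psi(y) = \Exp_x F(x) W_z(x,y)$. Then $0 \le \psi \le 3$, $\Exp \psi = 1$, and $\ip{\psi}{b} = \ip{a}{G_z b}$. Define nonnegative functions
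\[
(b',b'') = \begin{cases} (b_+, b_-) & \text{if } \Exp b_- \le 1/3 \, , \\ (1+b,\, 0) & \text{otherwise.} \end{cases}
\]
In both cases $\ip{\psi}{b'} + \ip{3-\psi}{b''} = q_2 + \ip{\psi}{b}$. So the second term is the inner product of
\[
\sqrt{L}\, p_2 \,(\psi,\, 3-\psi) \quad \text{and} \quad (b',\, b'')/\sqrt{L} \, .
\]
The first of these has squared length at most $9Lp_2 \le 9s^2/L$. For the second, $\|b'\|^2 + \|b''\|^2$ equals $t^2$ or $1+t^2$, and the latter occurs only when $t > 2/3$. So its squared length is at most $4t^2/L$.

\medskip\noindent\emph{The third term.}
Use the previous construction with the roles of $F$ and $H$ exchanged, and multiply the vector belonging to $F$ by $\one[s \le L]$. The squared lengths are at most $4s^2/L$ and $9t^2/L$.

\medskip
Let $A_z$ and $B_z$ be the concatenations of the vectors for the three terms. Then~\eqref{eq:split} becomes~\eqref{eq:identity}. We have $|A_z|^2 \le 14 s^2/L$, and together with~\eqref{eq:star} this gives
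\[
|A_*|^2 + \lambda |A_0|^2 + \lambda |A_1|^2 \le 1 + \frac{6+28\lambda}{L} \,s^2 \le 1+s^2 \, .
\]
The same calculation for $B$ proves~\eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $n$. If $n=0$, then $f$ and $h$ are numbers, and we give the empty conjunction weight $fh$.

Otherwise write $x = (x_1,x')$, and similarly for $y$ and $z$. Apply Lemma~\ref{lem:one} to all the functions $f(\cdot,x')$ and $h(\cdot,y')$. Let $f_{e,j}(x')$ be the $j$th entry of $A_e(f(\cdot,x'))$, and let $h_{e,j}(y')$ be the $j$th entry of $B_e(h(\cdot,y'))$. These are nonnegative functions of $n-1$ coordinates. Averaging~\eqref{eq:identity} over $(x',y') \sim \pi_{z'}$ gives
\[
\Exp_{\pi_z} f h = \sum_j \Exp_{\pi_{z'}} f_{*,j} \,h_{*,j}
+ \sum_{e \in \{0,1\}} \one[z_1 = e] \sum_j \Exp_{\pi_{z'}} f_{e,j} \,h_{e,j} \, .
\]
Expand each expectation on the right by the inductive hypothesis. The factor $\one[z_1=e]$ adds one to the width of a conjunction. So with $\lambda_* = 1$ and $\lambda_0 = \lambda_1 = \lambda$, the resulting weights satisfy
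\[
\sum_C w_C \lambda^{|C|}
\le \sum_{e,j} \lambda_e \|f_{e,j}\| \,\|h_{e,j}\|
\le \Big( \sum_{e,j} \lambda_e \|f_{e,j}\|^2 \Big)^{1/2} \Big( \sum_{e,j} \lambda_e \|h_{e,j}\|^2 \Big)^{1/2} .
\]
Averaging~\eqref{eq:norms} over $x'$ and $y'$ bounds the last expression by $\|f\| \,\|h\|$.
\end{proof}

\section{Gadgets}

A \emph{gadget} is a function $g : X \times Y \to \{0,1\}$, and $g^n(x,y)$ is the string with bits $g(x_i,y_i)$. We say that $g$ has \emph{discrepancy at most $\delta$} if, under some product distribution, $|\Exp \one_R \,(-1)^g| \le \delta$ for every rectangle $R$. The inner product of two $b$-bit strings has discrepancy at most $2^{-b/2}$. The \emph{index gadget} $g(x,y) = y_x$, with $x \in [m]$ and $y \in \{0,1\}^m$, has discrepancy at most $m^{-1/2}$. In both cases the rows of $(-1)^g$ are orthogonal, and the stated bound is its operator norm under the uniform distribution.

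Lifting theorems compare the query complexity of a partial function $\varphi$ with the communication complexity of $\varphi \circ g^n$. Those for general randomized protocols assume $\log(1/\delta) = \Omega(\log n)$~\cite{glmwz,gpw,cfkmp,mm}; see~\cite{gstw} for a discussion of this barrier. Constant-size gadgets were known to lift approximate degree~\cite{sherstov} and critical block sensitivity~\cite{gp}, and Pabbaraju~\cite{pabbaraju} recently used one to lift a particular family of unambiguous DNFs. Theorem~\ref{thm:main} applies to every gadget of small enough discrepancy. We have not tried to optimize the constants.

\begin{lemma}
\label{lem:gadget}
Let $g$ have discrepancy at most $\delta \le 2^{-128}$. After discarding some rows and columns, there are distributions $\mu,\nu$ and kernels $W_0, W_1$, supported on $g^{-1}(0)$ and $g^{-1}(1)$ respectively, that satisfy the hypothesis of Theorem~\ref{thm:main} with $\lambda = \delta^{-1/16}$.
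\end{lemma}

\begin{proof}
Start with the given product distribution, and let $M = (-1)^g$ and $\eta = (4\delta)^{1/4}$. For $\pm 1$-valued $u$ and $v$ we have $|\ip{u}{Mv}| \le 4\delta$. Bounding the operator norm by the Schatten $4$-norm,
\[
\|M\|^4 \le \Exp_{x',y'} M(x',y') \Exp_{x,y} M(x,y') \,M(x,y) \,M(x',y) \le 4\delta \, ,
\]
so $\|M\| \le \eta$. The rows whose mean exceeds $\eta$ in absolute value have measure at most $2\delta/\eta \le \eta$, and the same holds for columns. Discard these, along with any points of measure zero, and let $\mu$ and $\nu$ be the conditional distributions on what remains. Now $\|M\| \le \eta/(1-\eta) \le 2\eta$, and every row and column mean is at most $2\eta/(1-\eta) \le 3\eta$ in absolute value.

Fix $z \in \{0,1\}$, and let $V = 1+(-1)^z M = 2 \cdot \one[g=z]$. Its row means $r(x)$ and column means $c(y)$ are within $3\eta$ of $1$. To make them exactly $1$, we choose $u:X \to \R$ and $v:Y \to \R$ to minimize
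\[
\Exp V(x,y) \big( u(x)+v(y) \big)^2 - 2 \ip{u}{1-r} - 2 \ip{v}{1-c} \, .
\]
Since $\Exp r = \Exp c$, this is unchanged if we add a constant to $u$ and subtract it from $v$. So we can assume $\Exp u = \Exp v$. Writing $N^2 = \|u\|^2 + \|v\|^2$, the quadratic part is then
\[
\Exp r u^2 + \Exp c v^2 + 2 (\Exp u)^2 + 2 (-1)^z \ip{u}{Mv} \ge (1-5\eta) N^2 \, ,
\]
so a minimizer exists. At the minimizer,
\begin{equation}
\label{eq:stationary}
\Exp_y V(x,y)\big(u(x)+v(y)\big) = 1-r(x) \, , \qquad \Exp_x V(x,y)\big(u(x)+v(y)\big) = 1-c(y) \, .
\end{equation}
Thus every row and column of $W_z(x,y) = V(x,y)(1+u(x)+v(y))$ has mean $1$.

Taking inner products of~\eqref{eq:stationary} with $u$ and $v$ and adding gives $(1-5\eta) N^2 \le 3\sqrt{2}\, \eta N$, so $N \le 5\eta$. Using~\eqref{eq:stationary} again, $|u(x)| \le (3\eta + 2\|v\|)/(1-3\eta) \le 14 \eta$ for every $x$, and similarly $|v(y)| \le 14\eta$. Hence $0 \le W_z \le 3$. Finally, $W_z - 1$ is the sum of $(-1)^z M$ and the function $V(x,y)(u(x)+v(y))$, whose operator norm is at most its $L^2$ norm. So the correlation is at most
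\[
2\eta + 2(\|u\|+\|v\|) \le 17 \eta \le 25 \,\delta^{1/4} \le \delta^{1/8}/2500 = (50\lambda)^{-2} \, . \qedhere
\]
\end{proof}

With these kernels, $\pi_z$ is supported on inputs with $g^n(x,y)=z$. We can now simulate any protocol by a decision tree that is allowed to abort. Protocols may use public coins, and their output is determined by the coins and the transcript.

\begin{theorem}
\label{thm:simulation}
Let $g$ have discrepancy at most $\delta \le 2^{-128}$, let $\Pi$ be a protocol on $X^n \times Y^n$ that sends at most $d$ bits, and let $0 < \gamma < 1$. There is a randomized decision tree $\mathcal T$, which may abort, of depth at most
\[
\frac{16\,\big(d + \log(1/\gamma)\big)}{\log(1/\delta)}
\]
with the following property. For every $z \in \{0,1\}^n$, the differences
\[
\Pr_{(x,y) \sim \pi_z}[\Pi(x,y) = o] \;-\; 2^d \Pr[\mathcal T(z) = o]
\]
are nonnegative, and their sum over all outputs $o$ of $\Pi$ is at most $\gamma$.
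\end{theorem}

\begin{proof}
Each setting of the coins partitions the inputs into at most $2^d$ rectangles, each labeled by an output. Apply Theorem~\ref{thm:main} to each rectangle with $\lambda = \delta^{-1/16}$, and average over the coins. This gives weights $w_{o,C} \ge 0$ with
\[
\Pr_{\pi_z}[\Pi = o] = \sum_C w_{o,C} \,C(z) \, , \qquad \sum_{o,C} w_{o,C} \,\lambda^{|C|} \le 2^d \, .
\]
Let $k = (d+\log(1/\gamma))/\log \lambda$. The tree chooses a pair $(o,C)$ with $|C| \le k$ with probability $2^{-d} w_{o,C}$, queries the variables of $C$, and outputs $o$ if $C(z)=1$. In all other cases it aborts. The omitted pairs have total weight at most $2^d \lambda^{-k} = \gamma$.
\end{proof}

Following~\cite{glmwz}, consider three ways for a randomized algorithm to compute a partial Boolean function. Each has a parameter $\alpha \in (0,1]$ chosen with the algorithm.
\begin{itemize}
\item $\mathsf{SBP}$: accept each $1$-input with probability at least $\alpha$, and each $0$-input with probability at most $\alpha/2$.
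\item $\mathsf{PostBPP}$: on each input, give an answer with probability at least $\alpha$, and conditioned on this be correct with probability at least $3/4$.
\item $\mathsf{WAPP}_\eta$: accept each $1$-input with probability in $[(1-\eta)\alpha,\alpha]$, and each $0$-input with probability at most $\eta\alpha$.
\end{itemize}
We define the cost to be $\log(1/\alpha)$ plus the number of queries (superscript $\mathrm{dt}$) or bits sent (superscript $\mathrm{cc}$). Note that we charge decision trees for $\alpha$ too, which only strengthens the following lower bounds.

\begin{corollary}
\label{cor:lifting}
Let $g$ have discrepancy at most $2^{-128}$. For every $n$, every partial Boolean function $\varphi$ on $\{0,1\}^n$, and $\mathsf{C} \in \{\mathsf{SBP}, \mathsf{PostBPP}\}$,
\[
\mathsf{C}^{\mathrm{dt}}(\varphi) = O\big( \mathsf{C}^{\mathrm{cc}}(\varphi \circ g^n) + 1 \big) \, .
\]
For $\eta \ge 0$ and $\theta > 0$ with $\eta+\theta < 1/2$,
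\[
\mathsf{WAPP}_{\eta+\theta}^{\mathrm{dt}}(\varphi) = O\big( \mathsf{WAPP}_{\eta}^{\mathrm{cc}}(\varphi \circ g^n) + \log(1/\theta) \big) \, .
\]
The implied constants are absolute.
\end{corollary}

\begin{proof}
Take a protocol with $d$ bits and parameter $\alpha$. Its guarantees are linear inequalities in the output probabilities, so they survive averaging over $\pi_z$. Apply Theorem~\ref{thm:simulation} with $\gamma = \theta\alpha$. If we treat aborting as rejecting, a $\mathsf{WAPP}_\eta$ protocol gives a $\mathsf{WAPP}_{\eta+\theta}$ tree with parameter $\alpha' = 2^{-d}\alpha$.

In the other two cases take $\theta = 1/100$. For $\mathsf{SBP}$, the tree accepts $1$-inputs with probability at least $0.99\alpha'$ and $0$-inputs with probability at most $\alpha'/2$. Requiring two independent runs to accept restores the gap. For $\mathsf{PostBPP}$, the tree answers with probability at least $0.99\alpha'$, and is then correct with probability at least $0.74$. Requiring three runs to answer, and taking their majority, raises this above $3/4$.
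\end{proof}

For a fixed gadget the players can simulate a query with $O(1)$ bits. So for $\mathsf{SBP}$ and $\mathsf{PostBPP}$, the two complexities agree up to constants.

\section{Variations}

Theorem~\ref{thm:main} also applies to kernels that do not come from a gadget. Let $X=Y=\{\pm 1\}$ with the uniform measure, and take $W_z(x,y) = 1+\sigma(-1)^z xy$ with $\sigma = 1/2500$ and $\lambda=1$. If $f=h$ is the indicator function of a set of density $\alpha > 0$, with Fourier coefficients $\tf(S)$, we get
\begin{equation}
\label{eq:noise}
\sum_S \sigma^{|S|} \tf(S)^2 \chi_S(z) = \sum_C w_C \,C(z) \, , \qquad \sum_C w_C \le \alpha \, ,
\end{equation}
where $\chi_S(z) = \prod_{i \in S} (-1)^{z_i}$. Averaging over $z$ shows that $w_C 2^{-|C|}/\alpha^2$ is a probability distribution on conjunctions. The width $K$ of a conjunction drawn from it satisfies $\Exp 2^K \le 1/\alpha$.

The Fourier coefficients of $C$ are $\pm 2^{-|C|}$ on the subsets of its variables, and zero elsewhere. Let $1 \le k \le \ln(1/\alpha)$ and $\theta = k/\ln(1/\alpha)$. Comparing coefficients of weight $k$ in~\eqref{eq:noise}, and using Jensen's inequality,
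\[
\sigma^k \sum_{|S|=k} \tf(S)^2
\le \alpha^2 \Exp \binom{K}{k}
\le \alpha^2 \,\frac{\Exp 2^{\theta K}}{(\theta \ln 2)^k}
\le \alpha^2 \left( \frac{\mathrm{e} \log(1/\alpha)}{k} \right)^{\!k} .
\]
Apart from the constant, this is Chang's inequality when $k=1$. For larger $k$ it is the classical weight $k$ bound, which the subadditivity argument of~\cite{imr} does not reach. Both are thus bounds on the moments of the width of a single random conjunction.

Next we turn to the nonnegative rank $\rank_+$ of a matrix, the least number of nonnegative rank-one matrices that sum to it. The connection with conical juntas below is that of~\cite{kmr}, where a bound of this form is proved for gadgets on $\Omega(\log n)$ bits.

\begin{theorem}
\label{thm:rank}
Let $g$ have discrepancy at most $\delta \le 2^{-128}$. Let $\Phi:\{0,1\}^n \to [0,1]$ be a polynomial of degree at most $k$, and let $\eta > 0$. If $\Phi+\eta$ is not a conical $k$-junta, then
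\[
\rank_+ (\Phi \circ g^n) > \eta \,\delta^{-k/16} \, .
\]
\end{theorem}

\begin{proof}
Write $\Phi(g^n(x,y)) = \sum_{i=1}^r f_i(x) h_i(y)$ with $f_i, h_i \ge 0$. Each summand is at most $1$ everywhere, so $\|f_i\| \,\|h_i\| \le 1$. Averaging over $\pi_z$ and applying Theorem~\ref{thm:main} with $\lambda = \delta^{-1/16}$ gives $\Phi = \sum_C w_C C$ with $\sum_C w_C \lambda^{|C|} \le r$.

Split this as $\Phi = J+E$, where $J$ collects the conjunctions of width at most $k$. The absolute values of the Fourier coefficients of a conjunction sum to $1$, so $\sum_S |\widehat E(S)| \le r \lambda^{-k}$. Moreover $E = \Phi - J$ has degree at most $k$. If $r\lambda^{-k} \le \eta$, then
\[
\Phi + \eta = J + \Big( \eta - \sum_S |\widehat E(S)| \Big) + \sum_{|S| \le k} \Big( |\widehat E(S)| + \widehat E(S) \chi_S \Big) \, .
\]
Every term after $J$ is a nonnegative function of at most $k$ variables. So $\Phi+\eta$ is a conical $k$-junta, a contradiction.
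\end{proof}

For an instance $I$ of a Boolean constraint satisfaction problem, let $I(y)$ be the fraction of constraints that $y$ satisfies. As in~\cite{clrs}, a \emph{linear relaxation} for $N$ variables consists of a polyhedron $P$, a point $v_y \in P$ for each $y \in \{0,1\}^N$, and an affine function $\ell_I$ for each instance, with $\ell_I(v_y) = I(y)$. Its \emph{size} is the number of inequalities defining $P$. It is a \emph{$(c,s)$-relaxation} if $\ell_I \le c$ on $P$ whenever $\max I \le s$.

We need the following theorems of Grigoriev~\cite{grigoriev} and Schoenebeck~\cite{schoenebeck}. For fixed $\eta>0$ and all large $n$, there are 3XOR instances with $\max I \le 1/2+\eta$, and 3SAT instances with $\max I \le 7/8+\eta$, on $n$ variables, all of whose sum-of-squares refutations have degree $\Omega(n)$. The same degree bound holds for unsatisfiable Tseitin systems on $3$-regular expanders with $n$ edges. Since $C=C^2$, writing $c'-I$ as a conical $k$-junta with $c'<1$ would give a refutation of degree $O(k+1)$. So each of these families has a constant $\kappa > 0$ such that, for large $n$,
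\begin{equation}
\label{eq:hard}
c'-I \text{ is not a conical $\lfloor \kappa n \rfloor$-junta for any } c' < 1 \, .
\end{equation}

\begin{corollary}
\label{cor:lp}
Fix $0 < \eta \le 1/16$. Every $(1-\eta,\, 1/2+\eta)$-relaxation of Max-3XOR on $N$ variables, and every $(1-\eta,\, 7/8+\eta)$-relaxation of Max-3SAT on $N$ variables, has size $2^{\Omega(N)}$.
\end{corollary}

\begin{proof}
Let $g$ be the index gadget with $m = 2^{256}$, let $n = \lfloor N/m \rfloor$, and let $I$ be one of the instances above. Ignore any variables beyond the first $mn$. For each $x \in [m]^n$, the function $I_x(y) = I(g^n(x,y))$ is an instance in the variables $y$, with the same maximum as $I$. So $1-\eta-\ell_{I_x}$ is nonnegative on $P$.

We now use Yannakakis's argument~\cite{yannakakis}. If $P$ has $r$ inequalities, Farkas' lemma writes $1-\eta-\ell_{I_x}$ on $P$ as a nonnegative combination of their slacks and the constant $1$. Evaluating at the points $v_y$ gives $\rank_+(\Phi \circ g^n) \le r+1$ for $\Phi = 1-\eta-I$. By~\eqref{eq:hard}, $\Phi+\eta/2$ is not a conical $\lfloor \kappa n \rfloor$-junta, so Theorem~\ref{thm:rank} gives $r+1 > (\eta/2)\, 2^{8 \lfloor \kappa n \rfloor}$.
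\end{proof}

This is optimal up to the constant in the exponent, since the simplex of all distributions on assignments has size $2^N$. The bound in~\cite{kmr} is $2^{N^{c}}$ for a constant $c<1$.

Finally, the \emph{extension complexity} of a polytope is the least number of inequalities defining a polyhedron that projects onto it. Rothvo{\ss}~\cite{rothvoss} showed by counting that some $0/1$ polytopes in $\R^N$ have extension complexity $2^{\Omega(N)}$. G\"o\"os, Jain and Watson~\cite{gjw} obtained $2^{\Omega(N/\log N)}$ for the independent set polytopes of explicit graphs, namely conflict graphs of lifted Tseitin systems. With Theorem~\ref{thm:rank}, such graphs match the counting bound.

\begin{corollary}
\label{cor:polytope}
There is an explicit infinite family of graphs of bounded degree whose independent set polytopes have extension complexity $2^{\Omega(N)}$, where $N$ is the number of vertices.
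\end{corollary}

\begin{proof}
Let $I$ be an unsatisfiable Tseitin system on an explicit $3$-regular expander with $n$ edges. It has $q = 2n/3$ parity constraints on three variables each, and each variable occurs in two of them. Let $g$ be the index gadget with $m=2^{256}$, so that $y$ has bits $y_{i,p}$ for $i \in [n]$ and $p \in [m]$.

A vertex of our graph consists of a constraint, a pointer $p_i \in [m]$ for each of its three variables $i$, and values for the three bits $y_{i,p_i}$ that satisfy the constraint. Two vertices are adjacent if they give different values to the same bit. There are $N = 4m^3 q$ vertices, and each has degree at most $16m^3$.

For each $y$, the vertices that agree with $y$ form an independent set $U_y$. For each $x \in [m]^n$, let $V_x$ be the set of vertices whose pointers agree with $x$. An independent set contains at most one vertex of $V_x$ for each constraint, and it cannot contain one for every constraint since $I$ is unsatisfiable. So $|U \cap V_x| \le q-1$ is a valid linear inequality for independent sets $U$. Its slack at $U_y$ is $q\,\Phi(g^n(x,y))$, where $\Phi = 1-1/q-I$.

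As before, if the extension complexity is $r$, then $\rank_+(\Phi \circ g^n) \le r+1$. By~\eqref{eq:hard}, Theorem~\ref{thm:rank} applies with $\eta = 1/(2q)$, and gives $r+1 > 2^{8\lfloor \kappa n \rfloor}/(2q) = 2^{\Omega(N)}$.
\end{proof}

The tree in Theorem~\ref{thm:simulation} gives an answer only with probability about $2^{-d}$. We have not been able to remove this postselection, so the theorem does not lift ordinary bounded-error query complexity with a constant-size gadget.

\end{document}
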